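# CreditRank: Safe Re-Ranking in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether safety forces a re-ranking algorithm to be as slow as bubble sort. A re-ranker is safe if no list that it displays has more than $b$ incorrectly-ordered pairs beyond the number in the initial list. BubbleRank is safe for $b=K/2$ on $K$ items, but it can need $K-1$ successive experiments on neighboring items. We show that the optimal number of experiments is $(K-1)/b+\Theta(\log K)$ for every budget $b$. At the budget of BubbleRank this is $\Theta(\log K)$, as it is without any constraint. Our algorithm, CreditRank, uses its budget only to compare the initial neighbors. Every later experiment is paid for by pairs that it has already repaired, and displays no more incorrectly-ordered pairs than the initial list. With noisy clicks that are independent across positions, we determine the number of steps needed to find the optimal list safely, up to a constant factor and an additive term that is polylogarithmic in $K$.

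## 1 INTRODUCTION

Online learning to re-rank uses clicks to improve a list supplied by a production ranker. Because the list is shown to real users, exploration should not make it much worse. Li et al. [12] formalized this by limiting the number of incorrectly-ordered pairs in each displayed list. Their algorithm, BubbleRank, randomizes neighboring items as in FairPairs [13], and exchanges two neighbors for good once it is confident about their order.

An item therefore climbs one position per conclusive experiment, and a good item at the bottom needs $K-1$ experiments in sequence. A sorting network needs only $O(\log K)$ rounds of disjoint comparisons [1]. However, it compares distant items, and making these neighbors can create $\Omega(K^2)$ new errors at once. *How much of this exponential gap is caused by safety?*

We show that, up to a constant factor, none of it is. Our contributions are as follows. First, we propose CreditRank, which sorts safely in $(K-1)/b+O(\log K)$ rounds, and faster when the errors of the initial list are local. Second, we prove a lower bound that matches both terms, including the coefficient of the first. Third, we show that $K-1$ rounds are necessary if base lists may never misorder a pair that was initially correct. This property of BubbleRank, rather than its safety constraint, is what makes it slow. Finally, we carry the algorithm over to click feedback and prove a lower bound there too.

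## 2 BACKGROUND

This section defines the click model, the constraint, and our measure of time. We write $[K]=\{1,\dots,K\}$ with $K\ge2$. All constants hidden in $O(\cdot)$ are universal.

### 2.1 CLICKS AND SAFETY

We name items by their initial positions, so the initial list is $\mathcal R_0=(1,\dots,K)$. In a stochastic click bandit [12, 18], each step displays a list $\mathcal R$. Position $k$ is clicked with probability $\chi(\mathcal R,k)\,\alpha(\mathcal R(k))$, independently of earlier steps. Both the examination probabilities $\chi$ and the attraction probabilities $\alpha$ are unknown.

The *target order* $\prec$ lists items by decreasing attraction, with ties kept in their initial order. Let $\mathcal V(\mathcal R)$ be the set of pairs that $\mathcal R$ orders against $\prec$. We call the members of $\mathcal V_0=\mathcal V(\mathcal R_0)$ *inversions*. For an integer budget $b$, a list is *$b$-safe* if
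$$|\mathcal V(\mathcal R)|\le|\mathcal V_0|+b .$$
The constraint of [12] is $b=\lfloor K/2\rfloor$.

We write $d(\mathcal R,\mathcal R')$ for the number of pairs that two lists order differently. The *span* of a pair $\{i,j\}$ is $|i-j|$, and $\Lambda$ is the largest span of an inversion, or $0$ if there is none. Every item between the two ends of an inversion forms an inversion with one of them, so $\Lambda\le\min\{K-1,|\mathcal V_0|\}$.

### 2.2 EXPERIMENTS AND ROUNDS

An *experiment* $(\mathcal B,M)$ consists of a base list $\mathcal B$ and a set $M$ of disjoint pairs that are neighbors in $\mathcal B$. It displays $\mathcal B$ with each pair of $M$ exchanged independently with probability $1/2$. It is $b$-safe if all the lists that it can display are.

In one *round*, the learner runs one experiment and learns the target order of each pair in $M$. Section 5 implements rounds with clicks. A pair is *known* if its order follows from past outcomes by transitivity, and *open* otherwise.

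## 3 RE-RANKING ON CREDIT

A list $\mathcal B$ *repairs* the pairs in $\mathcal V_0\setminus\mathcal V(\mathcal B)$ and *breaks* those in $\mathcal V(\mathcal B)\setminus\mathcal V_0$. Its *surplus* is
$$s(\mathcal B)=\#\text{repaired}-2\cdot\#\text{broken}.$$
An experiment is *funded* if $s(\mathcal B)\ge|M|$. A funded experiment is $0$-safe, because each list $\mathcal R$ that it displays satisfies
$$|\mathcal V(\mathcal R)|\le|\mathcal V(\mathcal B)|+|M|\le|\mathcal V_0|-s(\mathcal B)+|M| .$$
It also satisfies $|M|\le d(\mathcal B,\mathcal R_0)$. The factor $2$ in the surplus leaves a margin that we use in Section 5.

We need three tools.

**Windows.** A *window* is an interval $W\subseteq[K]$ of items, and $\mathcal V_0(W)$ is the set of inversions inside it. Surplus and funding are defined for orderings of $W$ by counting only pairs in $W$. Concatenating funded experiments on the windows of a partition gives a funded experiment, since pairs from different windows keep their initial order.

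The partition $\mathcal W_0(h)$ cuts $[K]$ after the even multiples of $h$, and $\mathcal W_1(h)$ cuts it after the odd multiples. Their windows have at most $2h$ items. Every pair of span at most $h$ lies in a window of one of the two.

**Gathering.** To *gather* disjoint pairs $M$ in a list, move the lower item of each pair directly below its partner. This reverses only pairs $\{z,y\}$ in which $y$ is moved and $z$ lay between $y$ and its partner.

**Network sorting.** For every $w$, there is a comparator network that sorts $w$ items with $O(\log w)$ layers of disjoint comparators [1]. To *network-sort* a set of items *from* a list $\mathcal L$, simulate this network in memory. For each layer, gather its open pairs in $\mathcal L$ and run the resulting experiment. After $O(\log w)$ rounds, the order of the set is known.

### 3.1 ALGORITHM

CreditRank maintains a scale $D$ such that all pairs of span at most $2D$ are known. It raises $D$ to a fixed power in $O(\log D)$ rounds. The initial scale $D_0$ is a sufficiently large universal constant.

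> **Algorithm 1: CreditRank**
>
> 1. *Screening.* With base list $\mathcal R_0$, compare all pairs $\{k,k+1\}$, $b$ at a time, first for odd $k$ and then for even $k$.
> 2. Set $D\gets D_0$. For $e=0,1$, run Seed on all windows of $\mathcal W_e(2D)$ in parallel.
> 3. While some pair is open:
>    - Set $D'\gets\lfloor D^{6/5}/4\rfloor$.
>    - For $e=0,1$, run Extend$(W,D)$ on all windows $W$ of $\mathcal W_e(2D')$ in parallel.
>    - Set $D\gets D'$.
> 4. Return the known order.

A window that finishes early is displayed in its target order.

**Seed** starts from the initial order of its window. It exchanges neighbors that are known to be misordered, until there are none. If a neighboring pair is then open, it compares that pair alone and repeats.

**Extend**$(W,D)$ first counts the *short inversions*, which are the inversions in $W$ of span at most $D$. These are all known. Let $v$ be their number.

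- If $v>D^2/6400$, there are enough repairs to pay for sorting a regular sample of $W$ (Lemma 6).
- If $v\le D^2/6400$, the order of all but a few items is already known. Each exceptional item searches for its place, and pays for the search with its own repairs (Lemma 7).

The proofs of the two lemmas specify these procedures. Either one leaves $W$ *ripe*, meaning that it contains at most $|\mathcal V_0(W)|/6$ open pairs. In a ripe window, *every* set of disjoint comparisons can be funded (Lemma 5). Extend finishes by network-sorting $W$, in each round from an ordering that agrees with all known pairs.

## 4 THEORETICAL ANALYSIS

Section 4.1 states our guarantee, Section 4.2 proves lower bounds, and Section 4.3 discusses them. Section 4.4 proves the guarantee from the lemmas in Appendix A.

### 4.1 ROUND BOUND AND SAFETY

**Theorem 1.** *For every $b\ge1$ and every target order, CreditRank returns the target order after at most*
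$$\frac{K-1}{b}+O(\log(2+\Lambda))$$
*rounds. Its screening experiments are $b$-safe. All its other experiments are funded, and hence $0$-safe.*

### 4.2 LOWER BOUNDS

In this subsection, algorithms are deterministic and must meet their guarantees for every target order.

**Theorem 2.** *Let $1\le\lambda\le K/2$ be an integer. Every correct $b$-safe algorithm needs at least*
$$\left\lceil\frac{K-1}{b}\right\rceil-1+\log_2(\lambda+1)$$
*rounds for some target order with $\Lambda=|\mathcal V_0|\le\lambda$.*

*Proof.* Let $t=\lceil(K-1)/b\rceil-1$, and run the algorithm for up to $t$ rounds with target $\mathcal R_0$. A pair $i<j$ *straddles* cut $k$ if $i\le k<j$.

Each experiment can display a list in which all its pairs are misordered. If one of these pairs straddles $k$, the top $k$ items of that list are not $[k]$. By safety, the list arises from $\mathcal R_0$ by at most $b$ exchanges of neighbors, and each exchange changes the top-$k$ set for only one $k$. So at most $b$ cuts are straddled per round. Since $tb<K-1$, some cut is never straddled.

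One side of this cut has at least $\lambda$ items. Let $x$ be the item next to the cut on the other side. Moving $x$ across the cut past $0,1,\dots,\lambda$ items gives $\lambda+1$ target orders, all consistent with the outcomes so far. They differ only in pairs that contain $x$, and each round compares at most one such pair. Distinguishing them takes at least $\log_2(\lambda+1)$ further rounds in the worst case. ∎

**Proposition 3.** *A correct algorithm whose base lists never break a pair needs $K-1$ rounds for some target order, whatever its budget.*

*Proof.* Take the target $(K,1,\dots,K-1)$. Suppose that after $t\le K-2$ rounds, item $K$ has been compared only with items $j\ge K-t$. This holds for $t=0$. Then the different target $(1,\dots,K-t-1,K,K-t,\dots,K-1)$ is consistent with all outcomes, so the algorithm cannot stop. To break no pair under that target, the next base list must keep $1,\dots,K-1$ in order and $K$ below $K-t-1$. The next partner of $K$, if any, is therefore at least $K-t-1$, which continues the induction. ∎

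### 4.3 DISCUSSION

Theorems 1 and 2 show that the optimal number of rounds is $(K-1)/b+\Theta(\log\lambda)$ on lists with at most $\lambda$ inversions, for $3\le\lambda\le K/2$. CreditRank attains this without knowing $\lambda$. Over all lists, the optimum is $(K-1)/b+\Theta(\log K)$. So a budget of order $K/\log K$ is necessary and sufficient for the unconstrained rate. The base lists of BubbleRank break no pair when its tests are correct, so Proposition 3 applies to its way of exploring.

A short count shows why inversions can pay for their own discovery. Suppose that all pairs are known within every window of $w$ items, and let $W$ have $w+g$ items with $g\le w/7$. An open pair in $W$ joins one of its first $g$ items to one of its last $g$. Each of the $w-g\ge6g$ middle items forms an inversion with an end of that pair, and each such inversion serves at most $g$ open pairs. So $W$ is ripe. Growing windows this way would require a sort at each of $\Theta(\log K)$ scales. The two cases of Extend allow polynomial growth, so that the costs of the sorts form a geometric series.

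The constants in Theorem 1 are enormous, both through $D_0$ and through the network. The theorem determines what the constraint permits, and we do not propose CreditRank for lists of ten items.

### 4.4 PROOF OF THEOREM 1

Screening takes at most $(K-1)/b+2$ rounds. It displays lists within distance $b$ of $\mathcal R_0$, so it is $b$-safe.

Consider Seed on one window. If it makes no exchange, then screening has shown all neighbors to be in order, and no pair in the window is open. Otherwise each of its base lists repairs at least one pair and breaks none, which funds a single comparison. Seed compares no pair twice, so it learns the order of the window in at most $\binom{4D_0}{2}=O(1)$ rounds. After line 2, all pairs of span at most $2D_0$ are known.

Suppose that all pairs of span at most $2D$ are known at the start of an iteration. Its windows have at most $4D'\le D^{6/5}$ items. By Lemma 6 or Lemma 7, each becomes ripe in $O(\log D)$ funded rounds. It stays ripe as more pairs become known. By Lemma 5, the $O(\log D)$ rounds of its final network sort are also funded. After both partitions, all pairs of span at most $2D'$ are known.

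Now suppose that $2D\ge2\Lambda+1$. Every pair with span in $[\Lambda+1,2\Lambda+1]$ is known and is not an inversion. Every larger integer is a sum of integers from this interval, so all longer pairs are known by transitivity. Hence iterations occur only for $D\le\Lambda$. Since $D'\ge D^{1.1}$ for $D\ge D_0$, the values of $\log D$ over all iterations sum to $O(\log(2+\Lambda))$. ∎

## 5 RESULTS WITH CLICKS

We now count individual steps in a stochastic click bandit.

**Assumption 1.** *The probability $\chi(\mathcal R,k)$ depends only on the set of items above position $k$, and is at least $\chi_{\min}>0$. Any two attraction probabilities are equal or differ by at least $\Delta\in(0,1]$. The learner knows $H=1/(\chi_{\min}\Delta^2)$.*

The first sentence follows from Assumptions A2, A3 and A5 of [12] whenever their minimum examination probability is positive. An algorithm is *$(b,\delta)$-correct* on a class of bandits if, in each of them and with probability at least $1-\delta$, it displays only $b$-safe lists, stops, and returns the target order.

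**Theorem 4.** *Let $1\le b\le K$ and $\delta\le1/(3K)$, and consider bandits that satisfy Assumption 1.*

*(a) There is a $(b,\delta)$-correct algorithm that always stops within*
$$O\big(H\,(K/b+\log K)\log(1/\delta)\big)\ \text{ steps.}$$

*(b) If clicks at different positions are independent given the list, there is a $(b,\delta)$-correct algorithm whose expected number of steps is*
$$O\big(H\,[(K/b)\log(1/\delta)+\log^3K]\big).$$

*(c) Let $\chi_{\min}\le1/2$ and $\Delta\le1/4$. Every algorithm that is $(b,\delta)$-correct on position-based models with independent clicks takes, in one of them, an expected number of steps at least*
$$\frac{H(K-1)}{64\,b}\log\frac1{2.4\,\delta}.$$

The proof is in Appendix B. A position-based model is one in which $\chi(\mathcal R,k)$ is a nonincreasing function of $k$ alone. Part (c) allows randomization and any use of the clicks. It matches (a) when $b\le K/\log K$, and matches (b) for every $b$ when $\log(1/\delta)\ge\log^3K$.

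For comparison, suppose that the best item starts last. BubbleRank moves it past an item only after more than $4\log(1/\delta)$ observations of that pair, and observes at most one such pair per step. Its base list is therefore not the target for at least $4(K-1)\log(1/\delta)$ steps. Now let $H$ be constant, as happens with a few relevance grades and bounded position bias. At the same budget, (a) takes $O(\log K\log(1/\delta))$ steps and (b) takes $O(\log(1/\delta)+\log^3K)$.

## 6 RELATED WORK

The closest work is BubbleRank [12], from which we take the constraint. Shiino et al. [15] extend it to items outside the initial list, still promoting items one position at a time. Both build on the experiments of Radlinski and Joachims [13]. BatchRank [18], TopRank [11] and UniRank [8] learn in broad classes of click models, without a safety constraint. These bandit algorithms are evaluated by their regret. We know of no earlier sublinear bound on the number of safe rounds, and of no earlier lower bound on safe identification time.

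Conservative bandits [17] also spend accumulated gains on exploration, and have recently been studied with preference feedback [4]. Their constraint is cumulative over time. Ours holds in every step, so each displayed list must itself contain the repairs that pay for its experiment.

In the sorting literature, Altman and Igarashi [2] give parallel algorithms for sequences whose inversions have bounded span. Emamjomeh-Zadeh and Kempe [6] learn a ranking from corrections to neighboring pairs, and Wang [16] studies the total movement needed to sort. These problems do not limit the inversions of intermediate lists.

We borrow several tools. The network is due to Ajtai, Komlós and Szemerédi [1]. Lemma 6 uses regular sampling [14]. Lemma 7 uses exponential search [3] and a midpoint argument familiar from testing sortedness [7]. Theorem 4(b) follows the pattern of guessing cheaply and then verifying [9].

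## 7 CONCLUSIONS

A limit on incorrectly-ordered pairs costs a re-ranker one screening of its initial neighbors. After that, the errors of the initial list pay for sorting it at the unconstrained rate.

Three questions remain open. The first is whether the same rate is possible with practical constants. The second is whether Theorem 4(b) holds without its additive term or without independent clicks. The third is what these methods give for regret, which we have not tried to optimize.

## A LEMMAS

**Lemma 5.** *Let $W$ be ripe, let $\mathcal L$ be an ordering of $W$ that agrees with all known pairs, and let $M$ be a set of disjoint open pairs in $W$. Gathering $M$ in $\mathcal L$ gives a funded experiment.*

*Proof.* Let $u$ be the number of open pairs in $W$, and $u(x)$ the number that contain $x$. Then $|\mathcal V(\mathcal L)|\le u$.

Take $\{x,y\}\in M$. Every item between $x$ and $y$ in $\mathcal L$ forms an open pair with one of them, since otherwise $\{x,y\}$ would be known by transitivity. So at most $u(x)+u(y)-2$ items lie between them. The pairs of $M$ are disjoint, so gathering reverses at most $2u-2|M|$ pairs. The resulting list $\mathcal B$ has $|\mathcal V(\mathcal B)|\le3u-2|M|$. Therefore
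$$s(\mathcal B)\ge|\mathcal V_0(W)|-2|\mathcal V(\mathcal B)|\ge|\mathcal V_0(W)|-6u+4|M|\ge|M|.\qquad∎$$

In the next two lemmas, $D\ge D_0$, $|W|\le D^{6/5}$, all pairs of span at most $2D$ are known, and $W$ has $v$ short inversions.

**Lemma 6.** *If $v>D^2/6400$, then $W$ can be made ripe in $O(\log D)$ funded rounds.*

*Proof.* One of $\mathcal W_0(D)$ and $\mathcal W_1(D)$ cuts $W$ into *blocks* that together contain at least $v/2$ short inversions. There are at most $|W|/(2D)+2\le D^{1/5}$ blocks, and the order within each is known. Let $\mathcal L$ be the initial order of $W$ with each block sorted. It breaks no pair, so $s(\mathcal L)\ge v/2$.

Cut each sorted block into at most $3\sqrt D$ *segments* of at most $\lceil\sqrt D\rceil$ consecutive items. The first and last items of the segments are the *samples*. There are at most $6D^{0.7}$ of them.

Network-sort the samples from $\mathcal L$. Gathering reverses only pairs that contain a sample, and there are at most $6D^{1.9}$ such pairs. Reversing a pair lowers the surplus by at most $2$. For large $D_0$, every experiment therefore has surplus at least
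$$v/2-12D^{1.9}\ge6D^{0.7}\ge|M| .$$

The *range* of a segment is the interval of the target order between its two samples. Once the samples are sorted, every pair drawn from two segments with disjoint ranges is known. Ranges within one block are disjoint.

Fix two blocks, and charge each intersecting pair of their ranges to the range that ends first. Each range is charged at most once, so at most $6\sqrt D$ pairs of ranges intersect. Summing over pairs of blocks, the number of open pairs in $W$ is at most
$$\tfrac12D^{2/5}\cdot6\sqrt D\cdot4D=12D^{1.9}.$$
For large $D_0$, this is at most $v/6\le|\mathcal V_0(W)|/6$. ∎

**Lemma 7.** *If $v\le D^2/6400$, then $W$ can be made ripe in $O(\log D)$ funded rounds.*

*Proof.* Call an item of $W$ *wild* if it belongs to at least $D/8$ short inversions, and *tame* otherwise. The number $m$ of wild items satisfies
$$m\le16v/D\le D/400. \tag{1}$$

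*Step 1: the order of the tame items is known.* We show by induction on $j-i$ that $i\prec j$ is known for all tame $i,j$ with $j-i>D$. Among the $D$ items $i+1,\dots,i+D$, at most $m$ are wild, and fewer than $D/4$ form a short inversion with $i$ or $j$. Choose any remaining item $z$. Then $i\prec z$ is known. So is $z\prec j$, directly if $j-z\le D$ and by induction otherwise.

Shorter pairs are known by assumption, so the tame items form a known chain $t_1\prec\dots\prec t_N$. All inversions between tame items are short. Hence, if $t_r$ is the $r'$-th tame item in $\mathcal R_0$, then $|r-r'|<D/8$.

*Step 2: each wild item has a known direction.* Fix a wild item $x$, and let $p$ be the number of tame items above it in $\mathcal R_0$. At any time, there are indices $\mathrm{lo}\le\mathrm{hi}$ in $\{0,\dots,N\}$ such that:

- $t_r\prec x$ is known for $r\le\mathrm{lo}$;
- $\{x,t_r\}$ is open for $\mathrm{lo}<r\le\mathrm{hi}$;
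- $x\prec t_r$ is known for $r>\mathrm{hi}$.

If $\{x,t_r\}$ is open, its span exceeds $2D$, so at least $2D-m$ tame items lie between its ends in $\mathcal R_0$. By Step 1 and (1), we get $r>p+D$ if $t_r$ is below $x$ in $\mathcal R_0$, and $r<p-D$ if it is above. The open indices form an interval, so they cannot be of both kinds. This leaves three cases:

- $x$ is *located*: $\mathrm{lo}=\mathrm{hi}$.
- $x$ is *sinking*: $\mathrm{hi}>\mathrm{lo}\ge p+D$, and all its open tame partners are below it in $\mathcal R_0$.
- $x$ is *rising*: $\mathrm{lo}<\mathrm{hi}\le p-D$, and all its open tame partners are above it in $\mathcal R_0$.

Reversing both $\mathcal R_0$ and $\prec$ exchanges the last two cases. We describe sinking items, and treat rising items by the mirror-image rule.

*Step 3: the search.* If $m=0$, no pair is open and we are done. Otherwise call $x$ *active* if $\mathrm{hi}-\mathrm{lo}\ge3m$. For a sinking item, put
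$$a=\mathrm{lo}-p\ge D,\qquad y=\min\{\mathrm{hi}-\mathrm{lo},\,a/2\}.$$
If the item is active, then $y\ge3m$. So the interval $[\mathrm{lo}+y/3,\ \mathrm{lo}+2y/3]$ contains at least $m$ integers. We can therefore greedily assign to each active item an index $r$ from its interval, with no index used twice.

The base list shows the tame chain in order. An active sinking item is placed directly below its $t_r$ and compared with it. A located item, or an inactive sinking item, is placed in the gap after the first $\mathrm{lo}$ tame items. Items that share a gap are arranged so that compared pairs stay neighbors. This is possible because at most one item is attached to each end of a gap. We repeat until no item is active.

*Step 4: the search is funded.* Consider the pairs between one wild item $x$ and the tame items. If $x$ is located, none is broken and at least $D/8-m$ are repaired.

If $x$ is sinking, then $t_1,\dots,t_{\mathrm{lo}}$ are correctly above it. At most $p$ of them were above it in $\mathcal R_0$, so at least $a$ pairs are repaired. A misordered pair $\{x,t_r\}$ must be open, so $t_r$ was below $x$ in $\mathcal R_0$. The pair is broken only if $t_r$ is now above $x$, which requires $\mathrm{lo}<r\le\mathrm{lo}+a/3$. These pairs therefore contribute at least $a-2a/3\ge D/3$ to the surplus.

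No tame pair is broken, and at most $\binom m2$ wild pairs are. By (1), the surplus is at least
$$m(D/8-m)-m(m-1)\ge m\ge|M| .$$

*Step 5: the search is short.* Consider an active sinking item. The outcome $x\prec t_r$ reduces $\mathrm{hi}-\mathrm{lo}$ to at most $2/3$ of its value. The outcome $t_r\prec x$ raises $\mathrm{lo}$ by at least $y/3$. This either gives the same reduction or multiplies $a$ by at least $7/6$. The quantity $a$ never decreases, $\mathrm{hi}-\mathrm{lo}$ never increases, and both are at most $|W|$. So no item is active after $O(\log D)$ rounds.

At that point at most $3m^2+\binom m2\le4m^2$ pairs are open. By (1), $24m^2\le mD/16\le v$, so $W$ is ripe. ∎

The last lemma uses a version of the test in [12].

**Lemma 8.** *Under Assumption 1, running an experiment for $\lceil64H\log(2/\eta)\rceil$ steps gives, for each of its pairs, a verdict that is wrong with probability at most $\eta\in(0,1)$. If clicks at different positions are independent given the list, these verdicts are independent.*

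*Proof.* Let the pair $i<j$ occupy positions $k$ and $k+1$. No exchange alters the set of items above $k$, so position $k$ has a fixed examination probability $\chi\ge\chi_{\min}$. Let $N_i$ and $N_j$ count the clicks on the two items *at position $k$*. Put $N=N_i+N_j$ and $L=\log(2/\eta)$. Declare $j\prec i$ if $N_j-N_i>\sqrt{2NL}$, and $i\prec j$ otherwise.

If $\alpha(i)=\alpha(j)=0$, the verdict is always right. Otherwise, given $N$, the difference $N_j-N_i$ is a sum of $N$ independent signs with mean
$$\theta=\frac{\alpha(j)-\alpha(i)}{\alpha(j)+\alpha(i)} .$$
If $i\prec j$, then $\theta\le0$, and Hoeffding's inequality bounds the error by $e^{-L}$.

If $j\prec i$, then $\alpha(j)-\alpha(i)\ge\Delta$, and so $\theta^2\,\mathbb E N\ge64HL\cdot\chi\Delta^2/4\ge16L$. By the Chernoff bound, $N>8L/\theta^2$ except with probability $e^{-2L}$. In that case $\theta N>2\sqrt{2NL}$, and Hoeffding's inequality bounds the error by $e^{-L}$. The total is at most $\eta$.

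The verdict depends only on the coins of this pair and the clicks at position $k$, whose mean depends on no other coin. This gives the last claim. ∎

## B PROOF OF THEOREM 4

Write $\ell=\log(1/\delta)$, so that $\ell\ge\log K$.

### B.1 PART (a)

Run CreditRank with the verdicts of Lemma 8 for $\eta=\delta/K^2$. Stop if the verdicts ever contain a cycle. Until then, the run coincides with a noiseless run for some target order, so Theorem 1 bounds it by $O(K/b+\log K)$ rounds. Each round takes $O(H\ell)$ steps. No pair is compared twice, so all verdicts are right with probability at least $1-\delta$. ∎

### B.2 PART (b)

We run CreditRank at low confidence, and verify its repairs at high confidence before relying on them. Part (a) covers $b=1$, so let $b\ge2$. We measure time in units of $H$ steps.

Fix a large constant $c$. A *coarse* verdict has error at most $K^{-c}$ and takes $O(\log K)$ units. A *fine* verdict has error at most $\delta^c$ and takes $O(\ell)$ units. To *abort* means to run the algorithm of part (a) from scratch, with $\delta/2$ in place of $\delta$.

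We maintain an *anchor* list $\mathcal A$ and a real budget $\beta$, initially $\mathcal R_0$ and $b$. The intended invariant is
$$|\mathcal V(\mathcal A)|+\beta\le|\mathcal V_0|+b. \tag{2}$$
The algorithm proceeds in phases. A phase aborts if $\beta>2K^2$, which cannot happen under (2). Otherwise it sets $h=\lfloor\beta/2\rfloor\ge\beta/4$. It displays only lists within distance $2h$ of the current anchor, and these are $b$-safe under (2).

A phase makes up to two passes, $e=0,1$. Pass $e$ cuts the positions of the current anchor by $\mathcal W_e(h)$. It consists of a guess, followed by an audit or a check.

**Guess.** Run CreditRank with coarse verdicts inside every window, with $\mathcal A$ as the initial list. Screen $h$ pairs per round in total, and then run the windows in parallel. Abort if the verdicts contain a cycle. Let $\mathcal B$ be the first proposed base list with $d(\mathcal B,\mathcal A)\ge h$, and halt before displaying it. If there is no such list, let $\mathcal B$ be the final output.

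Acyclic verdicts are right for some order, and for that order the experiments after screening are funded. So each of them has no more pairs than the distance of its base list from $\mathcal A$. All displayed lists are thus within distance $2h$ of $\mathcal A$, even if some verdicts are wrong. The guess takes $O((K/h+\log K)\log K)$ units.

**Audit, if $d(\mathcal B,\mathcal A)\ge h$.** Let $E$ be the set of pairs that $\mathcal A$ and $\mathcal B$ order differently, and let $f$ be the fraction of $E$ that $\mathcal B$ orders correctly. If the coarse verdicts were right, then $\mathcal B$ has nonnegative surplus relative to $\mathcal A$, and so $f\ge2/3$.

Draw $N=\Theta(\ell)$ pairs independently and uniformly from $E$. For each draw, obtain a fresh verdict with error at most $0.01$. By Hoeffding's inequality and Lemma 8, we can choose $N$ so that both of the following hold except with probability $\delta^c$:

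- the fraction of draws that $\mathcal B$ orders correctly is within $0.01$ of $f$;
- at most $0.02N$ verdicts are wrong.

Call the audit *accurate* in this event. Accept if at least $0.63N$ verdicts agree with $\mathcal B$, and abort otherwise. An accurate audit accepts whenever $f\ge2/3$. It accepts only if $f\ge0.6$, and then
$$|\mathcal V(\mathcal A)|-|\mathcal V(\mathcal B)|=(2f-1)|E|\ge h/5 .$$
On acceptance, set $\mathcal A\gets\mathcal B$ and $\beta\gets\beta+h/5$, and start a new phase. An accurate audit thus preserves (2).

It remains to schedule the draws. Each pair of $E$ lies in one window, so gathering it in $\mathcal A$ and exchanging it reverses at most $\min\{2h,K\}$ pairs. One experiment can therefore hold $\lfloor2h/\min\{2h,K\}\rfloor\ge h/K$ disjoint draws.

A given item belongs to a draw with probability at most $K/|E|\le K/h$. If $Z_i$ counts the draws that contain item $i$, then
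$$\mathbb E\max_iZ_i\le\log\sum_i\mathbb E\exp(Z_i)\le\log K+2NK/h .$$
Greedy edge coloring splits the draws into at most $2\max_iZ_i$ sets of disjoint pairs. Cutting these sets to the permitted size adds at most $NK/h$ experiments. So the audit takes $O(\ell K/h+\log K)$ units in expectation.

**Check, if $d(\mathcal B,\mathcal A)<h$.** With base list $\mathcal B$ and fine verdicts, compare all neighbors inside windows, $h$ pairs at a time. This takes $O((K/h+1)\ell)$ units. Abort if any verdict disagrees with $\mathcal B$. Otherwise set $\mathcal A\gets\mathcal B$. If $e=1$ or $h\ge K$, return $\mathcal A$. If not, go on to pass $1$.

Suppose that the fine verdicts are right. Then a successful check has sorted every window, which preserves (2). If $h\ge K$, there is only one window, so the output is correct.

Now consider an output after pass $1$. Pass $0$ left misordered neighbors only across even multiples of $h$. So each window of $\mathcal W_1(h)$ consisted of two sorted halves of $h$ items, truncated at the ends of the list. Sorting such a window changes its top item only if some item passes the whole upper half. Except in the last window, it changes the bottom item only if some item passes the whole lower half. Either event reverses at least $h$ pairs, so neither occurred. The items next to each cut of $\mathcal W_1(h)$ are therefore unchanged, and they were in order. All neighbors in the output are in order, so it is the target.

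**Totals.** Each accepted audit multiplies $\beta$ by at least $21/20$. Hence there are $O(\log K)$ phases, and $\sum1/h=O(1/b)$ over them. At most one check has $h\ge K$. The expected time before returning or aborting is therefore $O(\ell K/b+\log^3K)$.

The numbers of coarse verdicts, fine verdicts and audits are polynomial in $K$. For large $c$, all fine verdicts are right and all audits are accurate with probability at least $1-\delta/2$. Together with part (a), this proves $(b,\delta)$-correctness.

If the coarse verdicts are right as well, there is no abort. For large $c$, an abort thus has probability at most $1/K$, and adds $O(\ell)$ units in expectation. ∎

### B.3 PART (c)

Instance $0$ has all attraction probabilities equal to $1/4$ and all examination probabilities equal to $2\chi_{\min}$. By our convention on ties, its target is $\mathcal R_0$.

For $k\in[K-1]$, instance $k$ multiplies the attraction of items $i>k$ by $1+4\Delta$, and divides the examination probability of positions $p>k$ by $1+4\Delta$. It satisfies Assumption 1, and its target is not $\mathcal R_0$.

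An item has different click probabilities in instances $0$ and $k$ only when it is displayed across cut $k$ from its initial position. Both probabilities lie in $[\chi_{\min}/4,1/2]$, and they differ by at most $2\chi_{\min}\Delta$. The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, so each such item contributes at most $32/H$.

Summed over $k$, the number of such items in a list $\mathcal R$ is $\sum_i|\mathcal R^{-1}(i)-i|$, which is at most $2d(\mathcal R,\mathcal R_0)$ [5]. For a list within distance $b$ of $\mathcal R_0$, the $K-1$ divergences of one step therefore sum to at most $64b/H$.

Let $\tau$ be the number of steps before the algorithm stops or first chooses a list farther than $b$ from $\mathcal R_0$. We may assume that $\mathbb E_0\tau<\infty$. Let $G$ be the event that it returns $\mathcal R_0$ without choosing such a list. This event is determined at time $\tau$, and $\mathbb P_0(G)\ge1-\delta$ while $\mathbb P_k(G)\le\delta$.

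By the change-of-measure inequality [10, Lemma 1], the expected divergence between instances $0$ and $k$ accumulated up to $\tau$ is at least
$$\mathrm{kl}(\mathbb P_0(G),\mathbb P_k(G))\ge\log\frac1{2.4\,\delta}.$$
Summing over $k$ gives
$$\frac{64\,b}{H}\,\mathbb E_0\tau\ge(K-1)\log\frac1{2.4\,\delta}.$$
The algorithm takes at least $\tau$ steps, which proves the claim. ∎
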